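\documentclass{article}
\usepackage{a4wide}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\sep}{\mbox{-}}
\newcommand{\any}{\mbox{?}}

\begin{document}
\title{Sequence Annotation with HMMs:\\ One Reduction for Three Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) can be decoded by asking which states were
visited, rather than when. N\'an\'asi, Vina\v{r} and Brejov\'a proved that
three such problems are NP-hard: the most probable footprint, set, and
restriction. They gave three separate reductions, the longest of which
estimates the number of covering walks in a complete graph. We obtain all
three theorems from one construction. If the states of an HMM also count the
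state changes made so far, then the set of visited states is just another way
of writing the footprint. As a result, no enumeration of walks and no
estimates are needed.
\end{abstract}

\section{Introduction}

To annotate a sequence with a hidden Markov model (HMM), we try to recover
information about the state path that produced it. A single most probable
path can be found efficiently \citep{Viterbi1967}. The task becomes harder
when we merge paths into classes and ask for the most probable class. For
classes defined by state labels, NP-hardness was shown by \citet{Lyngsoe2002},
and for a fixed model by \citet{Brejova2007}. Prompted by the detection of
recombination in HIV, \citet{Nanasi2012} studied three criteria that ignore
the positions at which the state changes. In each of them, the input includes
an HMM, a sequence $X$ and a threshold $p\in[0,1]$.

\begin{definition}[The most probable footprint]
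The \emph{footprint} $f(\pi)$ of a state path $\pi$ is obtained by shortening
every maximal run of equal states to a single state. The problem asks whether
$\Pr(f(\pi)=F,X)\ge p$ for some $F$.
\end{definition}

\begin{definition}[The most probable set]
Let $s(\pi)$ be the set of states occurring in $\pi$. The problem asks whether
$\Pr(s(\pi)=R,X)\ge p$ for some set of states $R$.
\end{definition}

\begin{definition}[The most probable restriction]
Given also an integer $\ell$, the problem asks whether
$\Pr(s(\pi)\subseteq R,X)\ge p$ for some set $R$ of $\ell$ states.
\end{definition}

The main result of \citet{Nanasi2012}, stated as their Theorems 3.1, 4.1
and~5.1, is that all three problems are NP-hard. The first is NP-complete even
for a fixed HMM, and the third is also NP-complete. We prove these statements
in full in Sections \ref{sec:footprint}, \ref{sec:set}
and~\ref{sec:restriction}. The only result we assume is that it is NP-hard to
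decide whether a graph has a clique of a given size \citep{Karp1972}.
Footprints were also considered by \citet{Brown2010}, who noted that the case
of two states is polynomial, and by \citet{Grinberg2015}, who gave an exact
algorithm. We know of no other proofs of the three theorems.

\paragraph{Hidden Markov models and notation.}
An HMM $H$ has a finite set of states $V$, initial probabilities $I(v)$,
transition probabilities $a(v,w)$ and emission probabilities $e(v,x)$. These
numbers, like $p$, are rational. For a path $\pi=v_1\dots v_n$ and a sequence
$X=x_1\dots x_n$, we put
$$\Pr(\pi,X\mid H)=I(v_1)\prod_{t=1}^{n}e(v_t,x_t)\prod_{t=1}^{n-1}a(v_t,v_{t+1}).$$
The path \emph{generates} $X$ if this number is positive. The probability of a
footprint, set or restriction is the sum of these numbers over the paths of
length $n=|X|$ that satisfy the corresponding condition. We write $\omega(G)$
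for the size of a largest clique in a graph $G$.

\section{Motivation}

The difficult case in \citet{Nanasi2012} is the most probable set. There the
states are the vertices of a graph, and sets of different sizes compete with
each other. To control the winning size, the authors count the walks that
cover a complete graph, derive a recurrence, bound the position of the maximum
by a Bonferroni inequality and an analytic estimate, and pad the graph
accordingly. Footprints are handled by another reduction from clique, and
restrictions by a third one from 3-SAT.

Our observation is that the footprint problem already contains the other two.
If we number the runs of a path, then $uuvuww$ becomes
$u_1u_1v_2u_3w_4w_4$, and the set $\{u_1,v_2,u_3,w_4\}$ spells out the
footprint $uvuw$. An HMM can do this numbering itself. Moreover, in the hard
instances all footprints have the same length. Sets of different sizes then
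never compete, and a restriction of the right size is the same as a set.

The two ingredients are not new. The construction in
Section~\ref{sec:footprint} is a trimmed version of the footprint reduction of
\citet{Nanasi2012}, with seven states and six symbols in place of eight of
each. Its way of encoding cliques goes back to \citet{Lyngsoe2002}. A run
counter was used by \citet{Titsias2013} to design algorithms for decoding with
a prescribed number of segments. Our contribution is to use the counter as a
reduction, which makes the separate constructions for sets and restrictions
unnecessary.

\section{The Most Probable Footprint}
\label{sec:footprint}

This section contains the only encoding of a graph that the three theorems
need. The sequence lists the rows of an adjacency table. The model skips some
rows, reads one, and skips the rest, and the footprint forgets which row was
read.

\begin{theorem}\label{thm:footprint}
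The most probable footprint problem is NP-complete for a fixed HMM.
\end{theorem}

\begin{proof}
Let $G$ be a graph on the vertices $1,\dots,m$, and let $1\le k\le m$. Put
$b_{ii}=1$, and for $i\ne j$ put $b_{ij}=\any$ if $ij$ is an edge and
$b_{ij}=0$ if it is not. A word $c\in\{0,1\}^m$ \emph{fits} row $i$ if
$b_{ij}\in\{c_j,\any\}$ for all $j$. If $c$ fits two different rows $i$ and
$j$, then $c_j=b_{jj}=1$, so $b_{ij}\ne0$ and $ij$ is an edge. Conversely, the
indicator word of a clique fits the row of each of its vertices. Hence the
largest number of rows fitted by one word is $\omega(G)$.

We write the rows into the sequence
$$X=0\,\#\,X_1\,\#\,X_2\,\#\cdots\#\,X_m\,\#\,\$,
\qquad X_i=b_{i1}\,\sep\,b_{i2}\,\sep\cdots\sep\,b_{im},$$
of length $n=2m^2+3$. The model $H$ does not depend on $G$. It starts in state
$S$ and is given by the following table, in which choices are uniform unless
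stated otherwise.
\begin{center}
\begin{tabular}{c|l|l}
state & emits & moves to\\\hline
$S$ & $0,\ 1,\ \any,\ \sep,\ \#$ & $S,\ A$\\
$A$ & $\#$ & $0,\ 1$\\
$0$ & $0,\ \any$ & $M,\ B$\\
$1$ & $1,\ \any$ & $M,\ B$\\
$M$ & $\sep$ & $0,\ 1$\\
$B$ & $\#$ & $T$\\
$T$ & $\$$ with probability $1/2$, each other symbol with $1/10$ & $T$
\end{tabular}
\end{center}

Only $T$ emits $\$$, so a path generating $X$ leads from $S$ to $T$, visiting
$A$ and $B$ once each. These two states emit $\#$, and the states between them
cannot. The states between them therefore emit exactly one block $X_i$, and
the path is
$$S\cdots S\;A\,c_1Mc_2M\cdots Mc_m\,B\;T\cdots T$$
for a word $c$ that fits row $i$. Conversely, every pair $(i,c)$ such that $c$
fits row $i$ gives exactly one path generating $X$. The footprint of this path
determines $c$ and does not depend on $i$.

Charge to each state on the path its emission and its outgoing transition. The
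$2m+1$ states from $A$ to $B$ contribute
$\frac12\cdot4^{-m}\cdot2^{-(m-1)}=8^{-m}$. The last $T$ contributes $1/2$,
and every other $S$ or $T$ contributes $1/10$. All paths generating $X$ thus
have the same probability $q=\frac12\cdot8^{-m}\cdot10^{-(n-2m-2)}$, and the
footprint of $c$ has probability $q$ times the number of rows that $c$ fits.
We have shown:
\begin{equation}\label{eq:key}
\parbox{0.8\textwidth}{\emph{Every footprint of positive probability has
length $2m+3$, and the largest probability of a footprint is
$q\,\omega(G)$.}}\tag{$*$}
\end{equation}
The threshold $p=qk\le1$ is therefore reached if and only if $\omega(G)\ge k$.
Both $X$ and $p$ are computable in polynomial time, so the problem is NP-hard.

For membership in NP, guess a footprint $F=u_1\dots u_r$ with $r\le n$. Let
$P(t,j)$ be the probability of the footprint $u_1\dots u_j$ for the sequence
$x_1\dots x_t$. Then $P(1,1)=I(u_1)e(u_1,x_1)$, $P(1,j)=0$ for $j>1$, and for
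$t>1$,
$$P(t,j)=e(u_j,x_t)\bigl(P(t-1,j)\,a(u_j,u_j)+P(t-1,j-1)\,a(u_{j-1},u_j)\bigr),$$
with the second term omitted when $j=1$. If $d$ is a common denominator of the
parameters, each $P(t,j)\in[0,1]$ is an integer multiple of $d^{-2t}$. We can
thus test $P(n,r)\ge p$ exactly in polynomial time.
\end{proof}

\section{The Most Probable Set of States}
\label{sec:set}

We now turn footprints into sets, leaving the sequence and the threshold
unchanged.

\begin{theorem}\label{thm:set}
The most probable set problem is NP-hard. It remains so if the size of the set
is prescribed in the input.
\end{theorem}

The conversion applies to an arbitrary model.

\begin{definition}
For an HMM $H$ and a length $n$, the \emph{counting HMM} $\widehat H$ has
states $V\times\{1,\dots,n\}$. It starts in $(v,1)$ with probability $I(v)$.
State $(v,j)$ emits as $v$ does, stays in place with probability $a(v,v)$, and
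for each $w\ne v$ moves to $(w,\min\{j+1,n\})$ with probability $a(v,w)$. For
a footprint $F=u_1\dots u_r$ with $r\le n$, let
$\widehat F=\{(u_1,1),\dots,(u_r,r)\}$.
\end{definition}

\begin{lemma}\label{lem:count}
For every sequence $X$ of length $n$ and every such footprint $F$,
$$\Pr(s(\pi)=\widehat F,X\mid\widehat H)=\Pr(f(\pi)=F,X\mid H).$$
Sets not of the form $\widehat F$ have probability zero.
\end{lemma}

\begin{proof}
Given a path $\pi$ of length $n$ in $H$, attach the number $j$ to every state
in its $j$th run. This gives a path of $\widehat H$ with the same probability,
and every path of $\widehat H$ generating $X$ arises in this way from exactly
one $\pi$. The set of the new path is $\widehat{f(\pi)}$. The claim follows
because $\widehat F$ determines $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:set}]
Take $H$, $X$ and $p=qk$ from Section~\ref{sec:footprint}. The model
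$\widehat H$ has $7n$ states and can be built in polynomial time. By
Lemma~\ref{lem:count} and \eqref{eq:key}, every set of positive probability
has size $2m+3$, and the largest probability of a set is $q\,\omega(G)$.
Whether or not we prescribe the size $2m+3$, the threshold is reached if and
only if $\omega(G)\ge k$.
\end{proof}

\section{The Most Probable State Restriction}
\label{sec:restriction}

The same instance also settles the last problem.

\begin{theorem}\label{thm:restriction}
The most probable restriction problem is NP-complete.
\end{theorem}

\begin{proof}
Keep $\widehat H$, $X$ and $p$, and let $\ell=2m+3$. Every path generating $X$
visits exactly $\ell$ distinct states. For such a path and $|R|=\ell$, the
conditions $s(\pi)\subseteq R$ and $s(\pi)=R$ are equivalent. So again the
threshold is reached if and only if $\omega(G)\ge k$.

For membership in NP, guess $R$ and run the Forward algorithm on its states:
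for $v\in R$, let $Q(1,v)=I(v)e(v,x_1)$ and
$Q(t,v)=e(v,x_t)\sum_{u\in R}Q(t-1,u)\,a(u,v)$. The probability of the
restriction is $\sum_{v\in R}Q(n,v)$. As in Section~\ref{sec:footprint}, all
these numbers have polynomially many bits.
\end{proof}

\section{Conclusion}

We have derived the three hardness theorems of \citet{Nanasi2012} from a
single reduction, with the same sequence and threshold in each case. The
versions with state labels are NP-hard as well, since every state may receive
its own label.

The hard instances differ from the earlier ones in respects that the theorems
do not mention. The earlier reduction for sets uses only sequences $0^n$, and
the one for restrictions uses uniform transitions and an alphabet that grows
with the input. Ours use six symbols throughout, and the model depends only on
the length of the sequence. Finally, Lemma~\ref{lem:count} preserves
probabilities exactly for every HMM. Any exact or approximate algorithm for
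the most probable set therefore gives one for the most probable footprint, at
the cost of multiplying the number of states by $n$.

\end{document}
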